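# Growth thresholds for the Hessian approximations in a trust region interior point algorithm

Claude

*Autonomous unpublished manuscript*

*Seuils de croissance des approximations du hessien dans un algorithme de points intérieurs avec région de confiance*

**Abstract.** The algorithm of Bonnans and Pola [2] minimizes a smooth cost over a polytope. Its convergence theory assumes that the Hessian approximations $M_k$ are bounded. We study how fast they may grow when the constraints are nondegenerate. For a strongly convex cost, the iterates converge to the solution if $\|M_k\|=o(k^{1/3})$, or if $\|M_k\|=o(k)$ and the coercivity hypothesis (H2) of [2] holds. Both statements become false with $O$ in place of $o$. For convex costs, the critical exponents for optimality of the limit points are $1/5$ and $1/2$. For nonconvex costs and radii at most one, the limit of a convergent sequence of iterates is stationary if $\|M_k\|=O(\log k)$, and no higher power of $\log k$ gives this guarantee. If radii above one are allowed, no rate tending to infinity gives it.

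**Résumé.** Nous étudions la croissance admissible des matrices $M_k$ dans l'algorithme de Bonnans et Pola, sur un polytope non dégénéré. L'exposant critique vaut $1/3$ pour un coût fortement convexe et $1/5$ pour un coût convexe. Sous leur hypothèse (H2), il vaut respectivement $1$ et $1/2$. Sans convexité, le seuil qui garantit la stationnarité de la limite d'une suite convergente est logarithmique si les rayons ne dépassent pas un. Si des rayons plus grands sont permis, aucun taux tendant vers l'infini ne convient.

**Keywords** Trust region, affine scaling, unbounded Hessian approximations, global convergence, counterexamples.

## 1 Introduction

This paper concerns the hypothesis of bounded Hessian approximations in the algorithm of Bonnans and Pola [2] for linearly constrained optimization. That algorithm minimizes a convex quadratic model, with Hessian $M_k$, on an ellipsoid scaled by the current point, and then backtracks along the resulting step. We ask how fast $\|M_k\|$ may grow before the iterates can converge to a point that violates the first-order optimality conditions.

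The method descends from those of Dikin [4], Ye and Tse [13], and Bonnans and Bouhtou [1]. For convex costs and nondegenerate constraints, optimality of the limit points was proved by Gonzaga and Carlos [6] for first-order affine scaling, and by Monteiro and Wang [10] for a trust region version. Mascarenhas [9] showed that long steps can lead to a nonoptimal vertex of a degenerate linear program.

Classical trust region methods do not need bounded matrices. Powell [11] obtained subsequential stationarity when $\|M_k\|=O(k)$, and Toint [12] did so, with convex constraints, when

$$\sum_k \frac{1}{1+\max_{j\le k}\|M_j\|}=\infty. \tag{1.1}$$

Linear growth matters because it is the bound available for several quasi-Newton updates [3, §8.4]. Complexity estimates with unbounded matrices are due to Leconte and Orban [7] and to Diouane, Habiboullah and Orban [5]. We know of no corresponding result for the algorithm of [2].

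We show that (1.1) does not suffice for this algorithm. It can fail for a strongly convex quadratic cost on a simplex, with an arbitrarily small constant radius and with every unit step accepted. The table gives the conditions that replace (1.1). The feasible set is bounded, the limit points are nondegenerate, and (H2) is a hypothesis of [2] recalled below.

| Cost and hypotheses | Sufficient bound on $\Vert M_k\Vert$ | Counterexample with |
|---|---|---|
| strongly convex, (H2) | $o(k)$ | $O(k)$ |
| strongly convex | $o(k^{1/3})$ | $O(k^{1/3})$ |
| convex, (H2) | $O(k^{1/2})$ | $O(k^a)$, any $a>1/2$ |
| convex | $O(k^{1/5})$ | $O(k^a)$, any $a>1/5$ |
| nonconvex, radii at most 1 | $O(\log k)$ | $O((\log k)^a)$, any $a>1$ |
| nonconvex, radii above 1 allowed | $O(1)$, from [2] | any rate tending to $\infty$ |

In the first four rows, the conclusion is that all limit points are optimal. In the last two, it is that the limit of a convergent sequence of iterates is stationary, and the counterexamples satisfy (H2). We also find the exact thresholds for uniformly convex costs of every finite order.

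The matrices in our examples are constructed directly, so we claim no failure of any particular quasi-Newton formula. We leave open factors $k^{o(1)}$ in the third and fourth rows, and factors $(\log k)^{o(1)}$ in the fifth.

Section 2 recalls the algorithm and proves the sufficient conditions. Section 3 constructs the counterexamples.

## 2 The algorithm with unbounded matrices

The problem is

$$(P)\qquad \min f(x);\quad Ax=b;\quad x\ge0,$$

with $f:\mathbb R^n\to\mathbb R$ of class $C^2$ and $A$ of size $p\times n$. Its feasible set $F$ is assumed to be bounded and to contain a point $x>0$. Norms are Euclidean, $X_k:=\operatorname{diag}(x^k)$, and $I(x):=\{i;\ x_i=0\}$.

**Algorithm 1** ([2]). Fix $\delta,\beta,\gamma\in(0,1)$ and $x^0\in F$ with $x^0>0$. For $k=0,1,\dots$:

1) Select a radius $\delta_k\in(\delta,1/\delta)$, a symmetric matrix $M_k\succeq0$, and a solution $d^k$ of
$$(SP)\qquad \min_d\ \varphi_k(d):=f(x^k)+\nabla f(x^k)^Td+\tfrac12d^TM_kd;\quad Ad=0;\quad \|X_k^{-1}d\|\le\delta_k,$$
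in such a way that $x^k+d^k>0$.

2) Set $\pi_k:=f(x^k)-\varphi_k(d^k)$. Stop if $\pi_k=0$.

3) Let $\rho_k$ be the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ with $f(x^k)-f(x^k+\rho d^k)\ge\gamma\rho\pi_k$.

4) Set $x^{k+1}:=x^k+\rho_kd^k$.

A *run* is an execution that never stops. By Lemma 2.1 and formula (2.6) of [2], there are $\lambda^{k+1}\in\mathbb R^p$ and $\nu_k\ge0$ such that

$$\nabla f(x^k)+M_kd^k+A^T\lambda^{k+1}=-\nu_kX_k^{-2}d^k=:\mu^{k+1}, \tag{2.1}$$

$$\pi_k=\nu_k\delta_k^2+\tfrac12(d^k)^TM_kd^k. \tag{2.2}$$

We call $\bar x\in F$ *weakly stationary*, with multiplier $\bar\mu$, if $\bar\mu=\nabla f(\bar x)+A^T\bar\lambda$ for some $\bar\lambda$ and $\bar\mu_j=0$ for all $j\notin I(\bar x)$. It is *stationary* if one can take $\bar\mu\ge0$.

We keep the names given in [2] to the following hypotheses.

**(H1)′** For each $I\subset\{1,\dots,n\}$, the first-order optimality system of $\min\{f(x);\ Ax=b,\ x_I=0\}$ has at most one solution.

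**(H2)** There is $\alpha>0$ such that $\pi_k\ge\frac\alpha2\|d^k\|^2$ for all $k$.

**(H3)** at $\bar x$: if $(A^T\lambda)_j=0$ for all $j\notin I(\bar x)$, then $\lambda=0$.

By (2.2), (H2) holds when $M_k\succeq\alpha\,\mathrm{Id}$. Under (H3), the multiplier of a weakly stationary point is unique. Theorem 2.1 of [2] gives convergence to a stationary point when $\{M_k\}$ is bounded and (H1)′ and (H3) hold. Our positive results do not use (H1)′, but all our examples satisfy it.

For $2\le q<\infty$, uniform convexity of order $q$ means that, for some $c_0>0$,

$$(C_q)\qquad f(x')\ge f(x)+\nabla f(x)^T(x'-x)+c_0\|x'-x\|^q\quad\text{for all }x,x'\in F.$$

Thus $(C_2)$ is strong convexity on $F$. We write $(C_\infty)$ for convexity on $F$.

**Theorem 2.1** *Let $f$ satisfy $(C_q)$, $2\le q\le\infty$, and consider a run whose limit points satisfy (H3). Put*

$$a:=\frac{q}{2q-2}\ \text{ if (H2) is assumed},\qquad a:=\frac{q}{5q-4}\ \text{ otherwise},$$

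*these values being $1/2$ and $1/5$ for $q=\infty$. If $\|M_k\|=o(k^a)$, or if $q=\infty$ and $\|M_k\|=O(k^a)$, then every limit point of $\{x^k\}$ solves $(P)$.*

**Theorem 2.2** *Let a run converge to a point $\bar x$ satisfying (H3), with $f$ not necessarily convex. If $\delta_k\le1$ for all $k$ and $\|M_k\|=O(\log k)$, then $\bar x$ is stationary.*

Both proofs rest on two lemmas. Below, $c$ and $C$ are positive constants, independent of $k$, whose values may change from line to line. We write $\Omega$ for the set of limit points and put

$$g_k:=f(x^k)-\lim_jf(x^j)>0,\qquad D_k:=g_k-g_{k+1}\ge\gamma\rho_k\pi_k.$$

The first lemma collects standard estimates; compare [2, Lemma 2.2] and the Cauchy decrease in [3].

**Lemma 2.1** *(i) One has $\rho_k\ge c\pi_k$ and $D_k\ge c\pi_k^2$. Hence $\sum_k\pi_k^2<\infty$ and $\nu_k\to0$. Under (H2), $D_k\ge c\pi_k$.*

*(ii) Let $Ah=0$, $\|X_k^{-1}h\|\le R$, $s:=-\nabla f(x^k)^Th>0$ and $m\ge\max\{1,\|M_k\|\}$. Then*

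$$\pi_k\ge\frac12\min\Big\{\frac{\delta s}{R},\ \frac{s^2}{m\|h\|^2}\Big\}.$$

**Proof** (i) Let $L>0$ be a Lipschitz constant of $\nabla f$ on $F$. Since $-\nabla f(x^k)^Td^k\ge\pi_k$, for $\rho\in[0,1]$ we have

$$f(x^k)-f(x^k+\rho d^k)\ge\rho\pi_k-\tfrac L2\rho^2\|d^k\|^2.$$

Therefore $\rho_k\ge\min\{1,\,2\beta(1-\gamma)\pi_k/(L\|d^k\|^2)\}$. Both $d^k$ and $\pi_k$ are bounded, so $\rho_k\ge c\pi_k$. Under (H2), $\rho_k\ge c$. The other assertions follow from $\sum D_k<\infty$ and (2.2).

(ii) For $t=\min\{\delta/R,\ s/(m\|h\|^2)\}$, the vector $th$ is feasible for $(SP)$ and lowers the model by at least $ts/2$. ∎

The second lemma describes a run along which a variable with a negative multiplier tends to zero. Each iteration that lowers this variable must predict a decrease of at least a constant times $1/\|M_k\|$, and the variable must become polynomially small.

**Lemma 2.2** *Assume that all points of $\Omega$ satisfy (H3) and are weakly stationary with the same multiplier $\bar\mu$, and that $\bar\mu_i<0$. Let $m_k\ge\max\{1,\|M_k\|\}$ and*

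$$e_k:=\max\{0,\ \log(x_i^k/x_i^{k+1})\},\qquad E_k:=\sum_{j<k}e_j.$$

*Then $x_i^k\to0$, and the following hold for large $k$.*

*(i) If $d_i^k<0$, then $\|M_kd^k\|\ge c$, $\ \pi_k\ge c/m_k$ and $\rho_k\le Cm_kD_k$.*

*(ii) If $d_i^k<0$ and $\delta_k\le1$, then $1+d_i^k/x_i^k\ge c/m_k^2$.*

*(iii) If $m_k=O(\sqrt k)$, then $E_k\ge\frac12\log k-C$.*

**Proof** Every limit point has $i$-th coordinate zero, so $x_i^k\to0$. To show that a quantity stays away from zero, it suffices to do so along each subsequence on which $x^k$ converges to some $\bar x\in\Omega$. We use this reduction in all three parts.

(i) Suppose that $d_i^k<0$ and $M_kd^k\to0$ along such a subsequence. For $j\notin I(\bar x)$ we have $|\mu_j^{k+1}|\le\nu_k\delta_k/x_j^k\to0$. By (2.1) and (H3), $\lambda^{k+1}\to\bar\lambda$, and so $\mu^{k+1}\to\bar\mu$. This is impossible, because $\mu_i^{k+1}=-\nu_kd_i^k/(x_i^k)^2\ge0$. Thus

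$$c\le\|M_kd^k\|^2\le m_k(d^k)^TM_kd^k\le2m_k\pi_k,$$

and $\rho_k\le D_k/(\gamma\pi_k)\le Cm_kD_k$.

(ii) The vector $\nabla f(x^k)+A^T\bar\lambda$ tends to $\bar\mu$ and has a negative scalar product with $d^k$. The $i$-th term of that product is at least $c|d_i^k|$. Hence $|d_i^k|\le C\sum_{j\ne i}|d_j^k|$. Also $\|d^k\|\ge c/m_k$ by (i). As $F$ is bounded,

$$1-(d_i^k/x_i^k)^2\ge\sum_{j\ne i}(d_j^k/x_j^k)^2\ge c/m_k^2,$$

which gives (ii).

(iii) By (H3), the columns of $A$ with index outside $I(\bar x)$ span $\mathbb R^p$. So there is $h\in\ker A$ with $h_i=1$ and $h_j=0$ for the other $j\in I(\bar x)$. Then $\nabla f(\bar x)^Th=\bar\mu_i<0$, and $\|X_k^{-1}h\|\le C/x_i^k$ along the subsequence. Lemma 2.1(ii) and our reduction give, for all large $k$,

$$\pi_k\ge c\min\{x_i^k,\ 1/m_k\}.$$

Since $\sum\pi_j^2<\infty$, we have $\min_{k/2\le j\le k}\pi_j=o(k^{-1/2})$. Hence, for large $k$, some $j\in[k/2,k]$ satisfies $x_i^j\le k^{-1/2}$. Finally, $E_k\ge\log(x_i^0/x_i^j)$. ∎

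**Proof of Theorem 2.1** Set $\kappa=1$ if (H2) is assumed and $\kappa=2$ otherwise. Set $\theta:=2-2/q\in[1,2]$. Then

$$D_k\ge c\pi_k^\kappa,\qquad a(\kappa\theta+\kappa-1)=1. \tag{2.3}$$

Note that $a\le1$, and that $a\le1/3$ if $\kappa=2$.

a) *A lower bound on $\pi_k$.* If a subsequence of $\{x^k\}$ tends to $\bar x$, then along it $\|X_k^{-1}(\bar x-x^k)\|^2\to|I(\bar x)|\le n$. Consequently the compact set

$$\{\bar x\in\Omega;\ \|X_k^{-1}(\bar x-x^k)\|\le\sqrt n+1\}$$

is nonempty for large $k$, and its distance to $x^k$ tends to zero. Let $x^k+h^k$ be a nearest point of this set, and put $s_k:=-\nabla f(x^k)^Th^k$. By convexity, $s_k\ge g_k$. If $q<\infty$, we also have

$$s_k\ge g_k+c_0\|h^k\|^q\ge c\,g_k^{1-1/q}\|h^k\|.$$

Lemma 2.1(ii) now yields

$$\pi_k\ge c\min\Big\{g_k,\ \frac{g_k^\theta}{\varepsilon_kk^a}\Big\}, \tag{2.4}$$

where $\varepsilon_k:=(1+\|M_k\|)k^{-a}$ if $q<\infty$, and $\varepsilon_k:=(1+\|M_k\|)k^{-a}\|h^k\|^2$ if $q=\infty$. In both cases $\varepsilon_k\to0$.

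b) *One has $g_k=o(k^{-a})$.* Fix $\eta>0$, and suppose that $g_{2k}\ge\eta k^{-a}$. For $k\le j<2k$, (2.3) and (2.4) give

$$D_j/g_j\ge c_\eta\min\{k^{-a(\kappa-1)},\ \varepsilon_j^{-\kappa}k^{-1}\}.$$

For large $k$ this is at least $2/k$, so that $g_{2k}\le e^{-2}g_k$. Writing $G_k:=k^ag_k$, we obtain for all large $k$

$$G_{2k}\le\max\{2\eta,\ G_k/2\}.$$

As $\eta$ is arbitrary, $G_{2^l}\to0$. Since $\{g_k\}$ is monotone, $G_k\to0$.

c) *Every $\bar x\in\Omega$ is weakly stationary.* Otherwise some $h\in\ker A$ vanishes on $I(\bar x)$ and satisfies $\nabla f(\bar x)^Th<0$. By Lemma 2.1(ii), there is $\varepsilon>0$ such that

$$\|x^j-\bar x\|\le2\varepsilon\ \Longrightarrow\ \pi_j\ge cj^{-a}\qquad(j\ge1).$$

If $\kappa=1$, this contradicts b), because $g_j\ge c\pi_j$.

If $\kappa=2$, these indices satisfy $\|x^{j+1}-x^j\|\le C\rho_j\le Cj^aD_j$. By b), there are arbitrarily large $k$ with $\|x^k-\bar x\|\le\varepsilon$ and $C(2k)^ag_k\le\varepsilon$. By induction, $\|x^j-\bar x\|\le2\varepsilon$ for $k\le j\le2k$. Then $g_k\ge c\sum_{j=k}^{2k}\pi_j^2\ge ck^{1-2a}$, which contradicts $g_k\to0$.

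d) *All points of $\Omega$ have the same multiplier.* This step adapts the constancy of the gradient on a convex solution set [8]; related arguments appear in [6, 10].

Take $\bar x,\hat x\in\Omega$ with $I(\bar x)\subset I(\hat x)$, and let $\bar\mu,\hat\mu$ be their multipliers. The convex function $f(x)-\bar\mu^Tx$ is minimized over $F$ at $\bar x$. Since $f(\hat x)=f(\bar x)$ and $\bar\mu^T\hat x=0$, it is also minimized at $\hat x$. The first-order condition at $\hat x$ reads

$$(\hat\mu-\bar\mu)^Tx\ge0\quad\text{for all }x\in F.$$

Equality holds at $x=\bar x$, because the function is constant on $[\bar x,\hat x]$. So $\hat\mu^T\bar x=0$, and we may exchange the two points to get the opposite inequality. As $F$ contains a positive point, $\hat\mu-\bar\mu$ lies in the range of $A^T$. It vanishes outside $I(\hat x)$, so $\hat\mu=\bar\mu$ by (H3).

In particular, the multiplier depends only on the active set. Its values therefore divide $\Omega$ into finitely many disjoint compact sets

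$$\{x\in\Omega;\ \nabla f(x)-\mu\in\operatorname{range}A^T,\ x_j\mu_j=0\ \text{for all } j\}.$$

If there were more than one, a subsequence of $(x^k,x^{k+1})$ would converge to a pair $(\bar x,\hat x)$ with different multipliers. But, as observed in [2], the inequality $x^{k+1}\le(1+1/\delta)x^k$ forces $I(\bar x)\subset I(\hat x)$. This is a contradiction.

e) *The common multiplier is nonnegative.* Suppose that $\bar\mu_i<0$, and apply Lemma 2.2 with $m_k=C(k+1)^a$. Since $x_i^k\to0$, we have $d_i^k<0$ infinitely often. If $\kappa=1$, these indices satisfy $g_k\ge c\pi_k\ge ck^{-a}$, contrary to b).

If $\kappa=2$, they satisfy $\rho_k\le Ck^aD_k\to0$. As $|d_i^k|/x_i^k\le1/\delta$, it follows that $e_k\le Ck^aD_k$ for all large $k$. Summation by parts and b) give

$$E_{k+1}\le C+C\sum_{j=1}^kj^a(g_j-g_{j+1})\le C+C\sum_{j=1}^kj^{a-1}g_j=o(\log k).$$

This contradicts Lemma 2.2(iii). So every limit point is stationary, hence optimal by convexity. ∎

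**Proof of Theorem 2.2** Take $m_k=C\log(k+2)$. If $\bar x$ were not weakly stationary, Lemma 2.1(ii) would give $\pi_k\ge c/m_k$, as in c) above. This contradicts $\sum\pi_k^2<\infty$.

Suppose now that the multiplier has a component $\bar\mu_i<0$, and put $\omega_k:=\log k\,\log\log k$. For large $k$ with $d_i^k<0$, concavity of the logarithm and Lemma 2.2(i)–(ii) give

$$e_k\le-\rho_k\log(1+d_i^k/x_i^k)\le C\rho_k\log m_k\le C\omega_kD_k.$$

When $d_i^k\ge0$ we have $e_k=0$. Thus $\sum_{k\ge k_0}e_k/\omega_k<\infty$ for a large $k_0$. On the other hand, summation by parts and Lemma 2.2(iii) give

$$\sum_{k\ge k_0}\frac{e_k}{\omega_k}\ \ge\ \sum_{k>k_0}E_k\Big(\frac1{\omega_{k-1}}-\frac1{\omega_k}\Big)-C\ \ge\ \sum_{k>k_0}\frac{c}{k\log k\,\log\log k}-C=\infty.$$

Hence $\bar\mu\ge0$. ∎

**Remark 2.1** If $\{M_k\}$ is bounded, Lemma 2.2(i) and $\pi_k\to0$ exclude $d_i^k<0$ for large $k$. The conclusion of Theorem 2.2 then holds for all radii. This is essentially the argument of [2], and it gives the last row of the table.

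## 3 Convergence to a nonstationary point

All the examples use the simplex $F=\{x\in\mathbb R^5;\ x\ge0,\ \sum x_j=5\}$, on which (H3) holds everywhere. We write

$$x=(1+y_1,\ 1+y_2,\ v,\ z,\ x_5),\qquad f(x)=\psi(y)+\tfrac12v^2+\tfrac12(z-1)^2, \tag{3.1}$$

where $\nabla\psi(0)=0$. The point

$$\bar x:=(1,1,0,0,3)$$

has the unique multiplier $(0,0,0,-1,0)$, so it is not stationary. The fifth component of each step is determined by $\sum d_j=0$.

Throughout this section, $\delta,\beta,\gamma\in(0,1)$ and $\Delta\in(\delta,1)$ are arbitrary and fixed.

**Theorem 3.1** *Let $2\le q<\infty$ and $\psi(y)=|y_1|^q/q+y_2^2/2$. Then $(C_q)$ and (H1)′ hold. There are two runs converging to $\bar x$, with $\delta_k=\Delta$ and $M_k$ positive definite for all $k$, such that:*

*(i) in the first, $M_k\succeq\mathrm{Id}$ (so (H2) holds), $\rho_k=1$ for all $k$, and $\|M_k\|=O(k^{q/(2q-2)})$;*

*(ii) in the second, $\|M_k\|=O(k^{q/(5q-4)})$.*

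So $o$ cannot be replaced by $O$ in Theorem 2.1 for any finite $q$. For $q=2$ the cost is quadratic. Large even values of $q$ show that the exponents $1/2$ and $1/5$ cannot be increased, even for convex polynomials.

**Theorem 3.2** *In each of the following cases there are a $C^\infty$ cost of the form (3.1), satisfying (H1)′, and a run converging to $\bar x$, with $M_k\succeq\mathrm{Id}$ and $\rho_k=1$ for all $k$.*

*(i) Given $a>1$, one can have $\delta_k=\Delta$ and $\|M_k\|=O((\log k)^a)$.*

*(ii) Given $\Delta'\in(1,1/\delta)$ and any sequence $m_k\to\infty$, one can have $\delta_k\in\{\Delta,\Delta'\}$ and $\|M_k\|=o(m_k)$.*

The runs use two kinds of steps. A *push* lowers $z$, and pays for this by a decrease of $\psi$. A *waiting step* spends the trust region on another variable, so that $z$ hardly grows while the counter $k$ advances.

We begin with two lemmas. The first prescribes a step by means of the classical symmetric rank-one formula.

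**Lemma 3.1** *Let $x^k>0$, $Ad=0$, $\nu\ge0$ and $\|X_k^{-1}d\|\le\delta_k$, with equality if $\nu>0$. Put*

$$w:=-\nabla f(x^k)-\nu X_k^{-2}d.$$

*Assume that $w^Td>0$, and let $0<\alpha\le w^Td/(2\|d\|^2)$. Then $d$ is the unique solution of $(SP)$ for a symmetric matrix $M_k$ with*

$$M_k\succeq\alpha\,\mathrm{Id},\qquad\|M_k\|\le3\|w\|^2/w^Td.$$

*Moreover, $w^Td=-\nabla f(x^k)^Td-\nu\delta_k^2$ and $2\pi_k=-\nabla f(x^k)^Td+\nu\delta_k^2$.*

**Proof** Let $\tilde w:=w-\alpha d$. Then $\tilde w^Td\ge w^Td/2$ and $\|\tilde w\|\le\|w\|$. Set

$$M_k:=\alpha\,\mathrm{Id}+\frac{\tilde w\tilde w^T}{\tilde w^Td}.$$

The Cauchy–Schwarz inequality gives $\alpha\le\|w\|^2/(2w^Td)$, and the bound on $\|M_k\|$ follows. Since $M_kd=w$, the vector $d$ satisfies the optimality conditions of the strictly convex problem $(SP)$, with multipliers $\lambda=0$ and $\nu$. The two identities follow from the definition of $w$ and from (2.2). ∎

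The second lemma turns a descent sequence for $\psi$ into a run. The numbers $\tau_k$ and $\sigma_k$ are the intended sizes of $v$ and $z$, and $K$ is the set of pushes.

**Lemma 3.2** *There is $\varepsilon_0\in(0,1/4]$, depending only on $\Delta$, with the following property. Let $\Delta'\in[\Delta,1/\delta)$. Assume that $\|\nabla^2\psi\|\le1$ on a ball of centre $0$ and radius $\varepsilon\le\varepsilon_0$. Let $y^k\to0$ be a sequence in that ball such that, with $h^k:=y^{k+1}-y^k$,*

$$s_k:=-\nabla\psi(y^k)^Th^k\ge8\|h^k\|^2>0. \tag{3.2}$$

*Then $\sum s_k\le\varepsilon^2$. Let further $K\subset\mathbb N$, and let $\{\tau_k\}$, $\{\sigma_k\}$ be positive nonincreasing sequences with $(\tau_{k+1},\sigma_{k+1})=(\tau_k,\sigma_k)$ for $k\notin K$. Assume that*

$$\tau_k\le s_k,\qquad\sigma_k\le\tau_k^3\qquad\text{for all }k, \tag{3.3}$$

$$\Big(1-\frac{\tau_{k+1}}{\tau_k}\Big)^2+\Big(1-\frac{\sigma_{k+1}}{\sigma_k}\Big)^2+s_k\le\Delta'^2\qquad\text{for }k\in K. \tag{3.4}$$

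*Then there is a run converging to $\bar x$, with $M_k\succeq\mathrm{Id}$ and $\rho_k=1$, such that*

$$\delta_k=\Delta',\quad\|M_k\|\le C/s_k\qquad(k\in K),$$

$$\delta_k=\Delta,\quad\|M_k\|\le C\|\nabla\psi(y^k)\|^2/s_k\qquad(k\notin K).$$

**Proof** By (3.2), $\psi(y^k)-\psi(y^{k+1})\ge s_k/2$. Hence $\sum s_k\le2(\psi(y^0)-\psi(0))\le\varepsilon^2$.

We construct iterates whose $y$-components are the $y^k$, starting from $v_0=\tau_0$ and $z_0=\sigma_0$. We maintain

$$(1-\Delta)\tau_k\le v_k\le2\tau_k,\qquad z_k=\sigma_k\prod_{j<k,\ j\notin K}(1+s_j)\le2\sigma_k. \tag{3.5}$$

We drop the index $k$ where no confusion can arise. The constants in $O(\cdot)$ depend only on $\Delta$.

a) Consider any step $d=(h_1,h_2,d_3,d_4,d_5)$ with $|d_3|\le v$ and $|d_4|\le z$. We have $v\le2s$ and $z\le2s^3$, so

$$-\nabla f(x)^Td=s+O(s^2),\qquad\|d\|\le\sqrt3\,\|h\|+O(s).$$

By (3.2), $2\|d\|^2\le\frac34s+O(s^{3/2})$. If $\varepsilon_0$ is small, then for every $\nu\in[0,2s^2]$,

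$$2\|d\|^2\le\tfrac78s\le-\nabla f(x)^Td-\nu\Delta^2. \tag{3.6}$$

Since $x_1,x_2,x_5\ge3/4$, we also have

$$\|X^{-1}d\|^2\le(d_3/v)^2+(d_4/z)^2+s. \tag{3.7}$$

b) For $k\in K$, take

$$d_3=(\tau_{k+1}/\tau_k-1)v,\qquad d_4=(\sigma_{k+1}/\sigma_k-1)z,\qquad\nu=0.$$

By (3.4) and (3.7), $\|X^{-1}d\|\le\Delta'$. Also $\|w\|=\|\nabla f(x)\|\le2$. By (3.6), Lemma 3.1 applies with $\alpha=1$ and gives $\|M_k\|\le C/s$.

c) For $k\notin K$, take $d_4=sz$. Take $d_3=-\zeta v$ if $v\ge\tau$, and $d_3=\zeta v$ otherwise. For small $\varepsilon_0$, (3.7) shows that $\|X^{-1}d\|<\Delta$ at $\zeta=0$. This norm is at least $\Delta$ at $\zeta=\Delta$. Choose $\zeta\in(0,\Delta]$ for which it equals $\Delta$, and put

$$\nu:=z(1-z)/s\le2\tau s\le2s^2.$$

This choice makes $w_4=0$. For the other components we use $|\nu d_j/x_j^2|\le\nu/x_j$, together with $\nu/v\le2s/(1-\Delta)$. As $s\le\|\nabla\psi(y)\|$, we get

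$$\|w\|\le\|\nabla\psi(y)\|+O(s)\le C\|\nabla\psi(y)\|.$$

By (3.6), Lemma 3.1 applies with $\alpha=1$ and gives the stated bound.

d) In both cases $x+d$ is positive and satisfies (3.5) at index $k+1$. On $[x,x+d]$ we have $\nabla^2f\preceq\mathrm{Id}\preceq M_k$. Hence $f(x+d)\le\varphi_k(d)$, and $\rho_k=1$. Finally $v_k,z_k\to0$ by (3.3) and (3.5), so $x^k\to\bar x$. ∎

**Proof of Theorem 3.1** The function $|\cdot|^q$ is uniformly convex of order $q$ on $\mathbb R$, and so is a square on a bounded interval. On $Ax=b$, the coordinate $x_5$ is an affine function of the other four. This gives $(C_q)$. It also gives strict convexity on $Ax=b$, hence (H1)′.

In each part we first choose $r\in(0,1)$ close to $1$, and then $t_0>0$ small. The constants are independent of $t_0$ and of the phase. The symbol $\asymp$ denotes equality up to such constants.

**(i)** Put $t_j:=r^{3j}t_0$ and $\xi:=(r^{2q}(1-r)/2)^{1/2}$. In phase $j$, write $t=t_j$ and $G=t^q$. The sequence $y^k$ follows the polygonal line through

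$$P_0=(t,0),\quad P_1=(rt,0),\quad P_2=(r^2t,\ \xi\sqrt G),\quad P_3=(r^2t,\ \tfrac78\xi\sqrt G),\quad P_4=(r^3t,0).$$

The segment $P_0P_1$ is covered in $\lceil t^{2-2q}\rceil$ equal steps. On it,

$$\|\nabla\psi(y^k)\|\asymp t^{q-1},\qquad\|h^k\|\asymp t^{2q-1},\qquad s_k\asymp t^{3q-2}.$$

Each of $P_1P_2$ and $P_3P_4$ is covered in $N=\lceil1/G\rceil$ equal steps. On the first, $Ns_k\ge r^{2q-1}(1-r)G-\xi^2G\ge\xi^2G$. On the second, $Ns_k\ge r^{3q-1}(1-r)G$. So on both,

$$\|\nabla\psi(y^k)\|^2\le2G,\qquad\|h^k\|^2\le2t^2G^2,\qquad s_k\asymp G^2.$$

The segment $P_2P_3$ is a single step, which is the only push of the phase. For it, $s_k=\xi^2G/8=8\|h^k\|^2$.

For small $t_0$, these estimates give (3.2) and $s_k\ge t_j^{3q}$ throughout phase $j$. The whole sequence lies in the ball of radius $2t_0$, on which $\|\nabla^2\psi\|\le1$.

In phase $j$, let $\tau_k=t_j^{3q}$ up to and including the index of the push, and $\tau_k=t_{j+1}^{3q}$ afterwards. Let $\sigma_k=\tau_k^3$. Then (3.3) holds. Condition (3.4) holds with $\Delta'=\Delta$ if $t_0$ is small and $r$ has been chosen so that

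$$(1-r^{9q})^2+(1-r^{27q})^2\le\Delta^2/2.$$

Lemma 3.2 gives a run with $\|M_k\|\le Ct_j^{-q}$ throughout phase $j$. For $j\ge1$, the length of the preceding phase shows that $k\ge ct_j^{2-2q}$. Hence $\|M_k\|=O(k^{q/(2q-2)})$.

**(ii)** Here the linesearch makes the waiting last longer. Put $t_j:=r^{2j}t_0$, where

$$r^{q-1}\ge3/4,\qquad1-r^{10q}\le\Delta/2.$$

Write $y=y_1$ and $u=y_2$. In phase $j$, write $t=t_j$ and $\eta=t^{2q-1}$. The phase starts with $y=t$ and $u=0$. Until its last step we shall have

$$v=t^{5q},\qquad v\le z\le2v. \tag{3.8}$$

Initially $z=v=t_0^{5q}$. Since $f$ decreases, (3.8) implies $u^2/2\le t^q/q+z\le t^q$ during the phase. So all iterates are as close to $\bar x$ as we wish.

a) *Waiting steps.* While $y>rt$, take

$$d=(-\eta,\ \mp\zeta,\ 0,\ \eta z,\ d_5),\qquad\nu=z(1-z)/\eta\le2t^{3q+1}.$$

The sign is chosen so that $ud_2\le0$, and $\zeta>0$ so that $\|X_k^{-1}d\|=\Delta$. Such a $\zeta$ exists, because the norm is $O(\eta)$ at $\zeta=0$ and is unbounded in $\zeta$. As $t_0\to0$, $\zeta$ tends uniformly to $3\Delta/\sqrt{10}$. We may therefore assume $\zeta\ge\Delta/2$. Since $\Delta<1$, we have $x^k+d>0$.

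The slope satisfies

$$s:=-\nabla f(x^k)^Td=y^{q-1}\eta+|u|\zeta+(1-z)\eta z\ge c(t^{3q-2}+|u|).$$

Hence $w^Td=s-\nu\Delta^2\ge s/2$. The choice of $\nu$ makes $w_4=0$, so $\|w\|\le C(t^{q-1}+|u|)$. Lemma 3.1 gives a positive definite $M_k$ with $\pi_k\ge s/2$ and

$$\|M_k\|\le C\,\frac{t^{2q-2}+u^2}{t^{3q-2}+|u|}\le Ct^{-q}.$$

The step multiplies $z/v$ by $1+\rho_k\eta$, and $\rho_k\eta$ is the decrease of $y$. The pushes will leave $z/v$ unchanged. Over the whole run this ratio thus stays in $[1,e^{t_0}]$, as (3.8) requires.

b) *Number of waiting steps.* The single-step estimate of Lemma 2.1(i) gives $\rho_k\ge c\pi_k\ge ct^{3q-2}$. So the waiting ends after a finite number $N$ of steps, with $rt-\eta<y\le rt$.

Convexity and the term $u^2/2$ give

$$f(x^k+\rho d)\ge f(x^k)-\rho s+\rho^2\zeta^2/2.$$

An accepted step lowers $f$, so $\rho_k\le2s/\zeta^2$. Hence $f(x^k)-f(x^{k+1})\ge\gamma\rho_ks/2\ge c\rho_k^2$. The total decrease of $f$ over the $N$ steps is at most $t^q/q+2t^{5q}\le t^q$. Summing over these steps, we obtain

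$$\sum\rho_k^2\le Ct^q,\qquad\sum\rho_k\ge(1-r)t/\eta=(1-r)t^{2-2q}.$$

By the Cauchy–Schwarz inequality,

$$N\ge ct^{4-5q}. \tag{3.9}$$

c) *The push.* The phase ends with $\nu=0$ and

$$d=\big(r^2t-y,\ -u,\ -(1-r^{10q})v,\ -(1-r^{10q})z,\ d_5\big).$$

For small $t_0$, $\|X_k^{-1}d\|^2\le\Delta^2/2+O(t^2)\le\Delta^2$. Put $S:=y^{q-1}(y-r^2t)\asymp t^q$. Then

$$2\pi_k=w^Td=S+u^2+O(t^{5q}),$$

and Lemma 3.1 gives a positive definite $M_k$ with $\|M_k\|\le Ct^{-q}$. Since $(r^2t)^{q-1}\ge\frac34y^{q-1}$,

$$f(x^k)-f(x^k+d)\ge\tfrac34S+\tfrac12u^2-O(t^{5q})\ge\pi_k.$$

The unit step is therefore accepted, and the new point starts phase $j+1$.

The run converges to $\bar x$. In phase $j\ge1$ we have $\|M_k\|\le Ct_j^{-q}$, and $k\ge ct_j^{4-5q}$ by (3.9). Hence $\|M_k\|=O(k^{q/(5q-4)})$. ∎

**Proof of Theorem 3.2** We take $\psi(y)=\chi(y_1)+y_2^2/2$ and keep $y_2^k=0$. The derivative $\chi'$ alternates between small constant values, where we push, and much smaller ones, where we wait. Let $\epsilon=\min\{1,(a-1)/2\}$ in case (i), and $\epsilon=1$ in case (ii).

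a) *The cost.* Let $j_0$ be a large even integer. For $j\ge j_0$, put $t_j:=1/j$ and $\ell_j:=(t_j-t_{j+1})/3$. Numbers $0<c_j\le e^{-\epsilon j}$ will be chosen below.

Fix a nondecreasing $C^\infty$ function $B$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define

$$\chi'(t):=c_{j+1}+(c_j-c_{j+1})\,B\Big(\frac{t-t_{j+1}}{t_j-t_{j+1}}\Big),\qquad t\in[t_{j+1},t_j].$$

Set $\chi'=c_{j_0}$ beyond $t_{j_0}$, extend $\chi'$ as an odd function, and take $\chi(0)=0$. On $[t_{j+1},t_j]$, the derivative of order $l$ of $\chi'$ is $O(j^{2l}e^{-\epsilon j})$. Hence $\chi$ is $C^\infty$, and $|\chi''|\le1/4$ if $j_0$ is large. The function $\chi'$ vanishes only at $0$. It equals $c_j$ on $\Pi_j:=[t_j-\ell_j,t_j]$.

We check (H1)′. If $5\notin I$, the optimality system forces $\lambda=0$. Each free coordinate among the first four is then the unique zero of its partial derivative. If $5\in I$, the directions of the affine set satisfy $d_1^2\le3(d_2^2+d_3^2+d_4^2)$. As $\chi''\ge-1/4$, the cost is strictly convex on that set. In both cases there is at most one solution.

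b) *The sequence.* Start from $y_1^0=t_{j_0}$. For each even $j$, on first reaching $y_1\le t_j$, make $n_j$ consecutive pushes, each lowering $y_1$ by $\eta_j$. Our choices will satisfy

$$\eta_j\le c_j/8,\qquad n_j\eta_j\le\ell_j/2. \tag{3.10}$$

All other steps are waiting steps, given by $y_1^{k+1}=y_1^k-\chi'(y_1^k)/8$.

For large $j_0$, a step starting in $(t_j,t_{j-1}]$ has length at most $\ell_j/3$. So the sequence enters every $\Pi_j$ in its upper third, the pushes stay inside $\Pi_j$, and $y^k\to0$. For odd $j$, at least $\ell_j/c_j$ steps are spent in $\Pi_j$.

Condition (3.2) holds at every step. For a waiting step, $s_k=\chi'(y_1^k)^2/8$. For a push in $\Pi_j$, $s_k=c_j\eta_j$. Once (3.3) and (3.4) are checked, Lemma 3.2 therefore gives

$$\|M_k\|\le C\ \text{ at waiting steps},\qquad\|M_k\|\le\frac{C}{c_j\eta_j}\ \text{ at pushes in }\Pi_j. \tag{3.11}$$

Our choices will also satisfy, for even $j$,

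$$c_{j+1}\le\min\{c_j,c_{j+2}\},\qquad c_{j+2}\eta_{j+2}\ge c_{j+1}^2/8. \tag{3.12}$$

Then $s_k\ge c_{j+1}^2/8$ for all steps after the pushes in $\Pi_j$, up to the last push in $\Pi_{j+2}$. Take $\tau_0=c_{j_0}\eta_{j_0}\le1$. To obtain $\tau_k\le s_k$ for all $k$, it suffices that

$$\tau_k\le c_{j+1}^2/8\quad\text{once the pushes in }\Pi_j\text{ are completed}. \tag{3.13}$$

c) *Case (i).* Choose $r\in(0,1)$ with $(1-r)^2+(1-r^3)^2\le\Delta^2/2$. Each push multiplies $\tau_k$ by $r$, and $\sigma_k=\tau_k^3$. Then (3.4) holds with $\Delta'=\Delta$ for large $j_0$. Take

$$c_j=\exp(-e^j)\qquad(j\text{ odd}),$$

$$c_j=e^{-\epsilon j},\qquad n_j=\Big\lceil\frac{3e^{j+1}}{\log(1/r)}\Big\rceil,\qquad\eta_j=\frac{\ell_j}{2n_j}\qquad(j\text{ even}).$$

For large $j_0$, (3.10) and (3.12) hold. So does (3.13), because $r^{n_j}\le c_{j+1}^3$.

At a push in $\Pi_j$ with $j>j_0$, we have $k\ge\ell_{j-1}/c_{j-1}$, hence $\log k\ge ce^j$. By (3.11),

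$$\|M_k\|\le Cj^2e^{(1+\epsilon)j}\le Ce^{aj}\le C(\log k)^a.$$

At the other steps $\|M_k\|\le C$, which proves (i).

d) *Case (ii).* For even $j$, take $c_j=e^{-j}$, $n_j=2$ and $\eta_j=c_j/8$. For odd $j$, take $c_j\le e^{-j-1}$ so small that

$$m_k\ge je^{2j}\quad\text{for all }k\ge\ell_j/c_j.$$

Then (3.10) and (3.12) hold for large $j_0$.

Start with $\sigma_0=\tau_0^3$. Suppose that the pair $(\tau_k,\sigma_k)$ equals $(\tau,\tau^3)$ on arrival in $\Pi_j$, with $j$ even. Put $\tau':=\min\{\tau,c_{j+1}^2/8\}$. The first push changes the pair to $(\tau,\tau'^3)$, and the second to $(\tau',\tau'^3)$. This gives (3.13) and (3.3). Only one component changes at each push, so the left side of (3.4) is at most $1+s_k$. This is at most $\Delta'^2$ for large $j_0$.

At a push in $\Pi_{j+1}$ with $j$ odd, we have $k\ge\ell_j/c_j$. By (3.11), $\|M_k\|\le Ce^{2j}\le Cm_k/j$. At the waiting steps $\|M_k\|\le C$. Thus $\|M_k\|=o(m_k)$. ∎
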